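\documentclass[preprint,12pt]{elsarticle}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newproof{pf}{Proof}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\goal}{\coal{\{1,2\}}\Box\,\ok}
\newcommand{\rt}{\mathit{right}}
\newcommand{\dn}{\mathit{down}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\serr}{s_{\mathit{err}}}

\begin{document}

\begin{frontmatter}

\title{Model-checking $ATL$ under Imperfect Information and
       Perfect Recall is Undecidable: a Proof with One Transition Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the known result that model checking
alternating-time temporal logic is undecidable under imperfect
information and perfect recall, already for three agents and one
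fixed safety formula. The proof is a self-contained reduction from
the non-halting problem for Turing machines. Apart from an error
state, the game structure has one kind of state and one transition
rule.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Alternating-time temporal logic ($ATL$) \cite{AHK} describes what
teams of agents can achieve in a \emph{concurrent game structure}.
Its formula $\coal{A}\Box\varphi$, for example, says that the team $A$
can keep $\varphi$ true forever, whatever the other agents do.
Under \emph{imperfect information} an agent sees only part of each
state, and under \emph{perfect recall} its actions may depend on
everything it has seen so far.

Undecidability of model checking under these two assumptions was
stated in \cite{AHK}, on the basis of unpublished work of Yannakakis.
Dima and \c{T}iplea \cite{DT} proved it for three agents and the
formula $\goal$. They spread the tape of a Turing machine over a level
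of the computation tree, with separate states for creating cells and
for carrying the head between them, and then analyse the possible
shapes of the levels.

Other proofs come from the study of team games and distributed
synthesis, which began with Peterson and Reif \cite{PR79} and Pnueli
and Rosner \cite{PR90}; see also \cite{BK,Schewe}. In the most direct
of these, two players wait for private start signals and then spell
out machine configurations. Their opponent chooses among three
subgames, which test that a configuration is initial, that two
configurations are equal, and that one follows the other. This scheme
is sketched in \cite[Theorem~3]{HKV} for stochastic games, and Vester
\cite{Vester} uses a version of it for $ATL$ with finite-memory
strategies. Janin \cite{Janin} works with tilings instead. Berwanger
and van den Bogaard \cite{BB} reduce from emptiness of
context-sensitive languages, using their characterization by domino
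systems.

In this paper we prove the theorem of \cite{DT} with a structure that
performs a single test, the same at every step: a cell of the next
configuration must agree with three adjacent cells of the current one.
The other parts of the three-subgame scheme disappear, for the
following reasons.
\begin{itemize}
\item The two agents take turns in producing configurations, so none
  has to be copied and there is no equality test.
\item The opponent selects a configuration by moving along the left
  border of the computation. These moves obey the same rule as all
  others, so there is no waiting phase.
\item A wrong initial tape and a halting configuration both make the
  single test fail, so neither needs states of its own.
\end{itemize}
Letting one agent run a step ahead of the other is an idea of the
synthesis proofs above. The chain of plays linked alternately by two
agents, each observing one proposition, is taken from \cite{DT}, where
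it indexes tape cells; here it indexes computation steps. The local
description of a computation and our normal form for machines are
textbook devices \cite{HMU,Sipser}. The only result we use without
proof is the undecidability of halting on the empty word.

As in \cite{DT}, the winning strategies are primitive recursive. With
one extra state, which the agents can recognize, the proof also covers
the \emph{de re} semantics of \cite{Schobbens,JA}.

\section{Alternating-time Temporal Logic}

We use the definitions of \cite{DT}. The notation
$f:X\rightharpoonup Y$ indicates a partial function, and positions in
sequences are counted from $0$.

\paragraph{$ATL$ syntax}

Formulas are generated by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi
  \mid\coal{A}{\bigcirc}\varphi\mid\coal{A}\Box\varphi
  \mid\coal{A}\varphi\,U\varphi,
\]
where $p$ is an atomic proposition and $A$ is a non-empty set of agents.

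\paragraph{$ATL$ semantics}

A \emph{concurrent game structure under imperfect information}
$\cG=(Ag,S,\Pi,\pi,(\sim_i)_{i\in Ag},Act,d,\rightarrow)$ consists of:
\begin{itemize}
\item finite non-empty sets $Ag$ of agents, $S$ of states, $\Pi$ of
  atomic propositions, and $Act$ of actions;
\item a set $\pi(s)\subseteq\Pi$ of labels for each state $s$;
\item an equivalence relation $\sim_i$ on $S$ for each agent $i$;
\item non-empty sets $d(i,s)\subseteq Act$ of available actions, such
  that $s\sim_i s'$ implies $d(i,s)=d(i,s')$;
\item a transition function $\rightarrow$, which assigns a successor
  to each state $s$ and each tuple $(a_i)_{i\in Ag}$ with
  $a_i\in d(i,s)$.
\end{itemize}

Two sequences of states are $\sim_i$-equivalent if they have the same
length and are $\sim_i$-equivalent position by position. A
\emph{perfect recall strategy} for agent $i$ is a map
$\sigma_i:S^+\to Act$ that takes equal values on $\sim_i$-equivalent
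sequences and satisfies $\sigma_i(s_0\cdots s_t)\in d(i,s_t)$. A
strategy $\sigma$ for a team $A$ consists of one such map for each
$i\in A$. An \emph{outcome} of $\sigma$ from $s$ is an infinite
sequence $\lambda=s_0s_1\cdots$ with $s_0=s$ in which, at every time
$t$, the state $s_{t+1}$ is the successor of $s_t$ under a tuple of
available actions with $a_i=\sigma_i(s_0\cdots s_t)$ for all $i\in A$.
We write $\lambda[t]$ for $s_t$.

We have $(\cG,s)\models_{iR}p$ if $p\in\pi(s)$, and the Boolean
connectives have their usual meaning. The relation
$(\cG,s)\models_{iR}\coal{A}\Box\varphi$ holds if $A$ has a strategy
such that $(\cG,\lambda[t])\models_{iR}\varphi$ for all its outcomes
$\lambda$ from $s$ and all $t\geq0$. The clauses for ``next'' and
``until'' are analogous and will not be needed. The \emph{model
checking problem for $ATL_{iR}$} asks, on input $\cG$, $s$ and
$\varphi$, whether $(\cG,s)\models_{iR}\varphi$.

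\section{Undecidability of Model Checking $ATL_{iR}$}

From a deterministic Turing machine $M$ we compute a structure $\cG$
and a state $\sinit$ such that $(\cG,\sinit)\models_{iR}\goal$ exactly
when $M$ does not halt on the empty word.

Let $M=(Q,\Sigma,q_0,B,\delta)$, with blank symbol $B\in\Sigma$ and
$\delta:Q\times\Sigma\rightharpoonup Q\times\Sigma\times\{L,R\}$.
The tape has cells $0,1,2,\ldots$, all initially blank, and the head
starts on cell $0$ in state $q_0$. The machine halts when $\delta$ is
undefined or prescribes a left move on cell $0$. We may assume that
$M$ \emph{never writes $B$}: let it write a new symbol instead, and
treat that symbol as $B$ when reading it.

Put $\Gamma=\Sigma\cup(Q\times\Sigma)$ and let $\#\notin\Gamma$.
A \emph{row} is a sequence $u(0)u(1)\cdots$ of letters of $\Gamma$;
by convention $u(-1)=\#$. A configuration is written as the row of its
tape symbols, with the scanned symbol $b$ replaced by $(q,b)$, where
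$q$ is the current state.

The \emph{local rule}
$f:(\Gamma\cup\{\#\})\times\Gamma\times\Gamma\rightharpoonup\Gamma$
updates a cell $y$ whose neighbours are $x$ and $z$. We leave
$f(x,y,z)$ undefined in two cases:
\begin{enumerate}
\item[(U1)] $y=(q,b)$, and either $\delta(q,b)$ is undefined, or it is
  a left move and $x=\#$;
\item[(U2)] $y\in\{B\}\cup(Q\times\{B\})$ and $z\neq B$.
\end{enumerate}
In all other cases its value is given by the first line that applies:
\[
f(x,y,z)=
\begin{cases}
b'     & \text{if $y=(q,b)$ and $\delta(q,b)=(q',b',X)$, $X\in\{L,R\}$,}\\
(q',y) & \text{if $x=(q,b)$ and $\delta(q,b)=(q',b',R)$,}\\
(q',y) & \text{if $z=(q,b)$ and $\delta(q,b)=(q',b',L)$,}\\
y      & \text{otherwise.}
\end{cases}
\]
A \emph{diagram} is an infinite sequence of rows $u_0,u_1,\ldots$ such
that $u_0(0)=(q_0,B)$ and
\begin{equation}\label{E1}
u_{n+1}(k)=f\bigl(u_n(k-1),u_n(k),u_n(k+1)\bigr)
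\qquad\text{for all $n,k\geq0$.}
\end{equation}
Here and below, an equation involving $f$ is false when $f$ is
undefined.

\paragraph{Intuition first}

Agent 3 moves a window of two cells through a diagram: down the left
border for as long as it likes, and then to the right forever. When
the window is on row $n$, one of the agents 1 and 2 supplies the letter
to the right of the window, and the other supplies the letter of row
$n+1$ that \eqref{E1} requires. They exchange roles at each downward
move. The agent that supplies row $n+1$ cannot see whether the window
turned right on row $n$ or on row $n+1$. So the row that it is tested
on in the first play is also the input to the test in the second
(Figure~\ref{F1}).

\begin{figure}[hbt]
\[
\begin{array}{c|l|ccccc}
 & \text{time} & 0 & 1 & 2 & 3 & \cdots\\ \hline
          & \text{signal}  & p_1    &        &        &        & \\
\lambda_0 & \text{agent 1} & u_1(0) & u_1(1) & u_1(2) & u_1(3) & \cdots\\
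          & \text{agent 2} & u_0(1) & u_0(2) & u_0(3) & u_0(4) & \cdots\\ \hline
          & \text{signal}  & p_1    & p_2    &        &        & \\
\lambda_1 & \text{agent 1} & u_1(0) & u_1(1) & u_1(2) & u_1(3) & \cdots\\
          & \text{agent 2} & u_0(1) & u_2(0) & u_2(1) & u_2(2) & \cdots\\ \hline
          & \text{signal}  & p_1    & p_2    & p_1    &        & \\
\lambda_2 & \text{agent 1} & u_1(0) & u_1(1) & u_3(0) & u_3(1) & \cdots\\
          & \text{agent 2} & u_0(1) & u_2(0) & u_2(1) & u_2(2) & \cdots
\end{array}
\]
\caption{The plays $\lambda_n$ with $n=0,1,2$ downward moves. Agent $i$
sees only $p_i$, and starts a new row each time it does. Agent 1
confuses $\lambda_0$ with $\lambda_1$, and agent 2 confuses
$\lambda_1$ with $\lambda_2$.}
\label{F1}
\end{figure}

\paragraph{Construction of the game structure}

Let $Ag=\{1,2,3\}$, $\Pi=\{p_1,p_2,\ok\}$, and
$Act=\Gamma\cup\{\rt,\dn\}$.
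\begin{itemize}
\item The states are $\serr$ and the triples $(i,x,y)$ with
  $i\in\{1,2\}$, $x\in\Gamma\cup\{\#\}$ and $y\in\Gamma$. The initial
  state is $\sinit=(1,\#,(q_0,B))$.
\item All states except $\serr$ are labeled $\ok$. The label $p_i$ is
  carried exactly by the states $(i,\#,y)$.
\item For $i=1,2$, two states are $\sim_i$-equivalent when they agree
  on $p_i$. The relation $\sim_3$ is equality.
\item At every state, the actions available to agents 1 and 2 are the
  letters of $\Gamma$. Agent 3 may always play $\rt$, and may also
  play $\dn$ at the states $(i,\#,y)$.
\end{itemize}
The state $\serr$ is absorbing. All other transitions are given by one
rule, in which $j=3-i$:
\begin{equation}\label{E2}
(i,x,y)\ \xrightarrow{(a_1,a_2,a_3)}\
\begin{cases}
(i,y,a_j)  & \text{if $a_i=f(x,y,a_j)$ and $a_3=\rt$,}\\
(j,\#,a_i) & \text{if $a_i=f(x,y,a_j)$ and $a_3=\dn$,}\\
\serr      & \text{otherwise.}
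\end{cases}
\end{equation}

\paragraph{Proof of correctness}

We show that non-halting and the truth of the formula are each
equivalent to the existence of a diagram.

\begin{claim}\label{C1}
A diagram exists if and only if $M$ does not halt on the empty word.
In that case its row $u_n$ is the configuration of $M$ after $n$ steps.
\end{claim}

\begin{pf}
Let $c$ be a configuration reached by $M$. As $M$ never writes $B$,
the head has never left a cell that holds $B$, and so has never
visited a cell to the right of it. Thus (U2) applies nowhere in $c$.
Case (U1) applies somewhere in $c$ exactly when $M$ halts in $c$.
If it does not, applying $f$ at every cell yields the next
configuration. Hence the configurations of a non-halting run form a
diagram.

Conversely, in a diagram all the values of $f$ in \eqref{E1} are
defined. Since $u_0(0)=(q_0,B)$, case (U2) forces $u_0(1)=B$, then
$u_0(2)=B$, and so on. So $u_0$ is the initial configuration. By the
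previous paragraph and induction on $n$, the row $u_n$ is the
configuration after $n$ steps, and $M$ does not halt in it.
\qed
\end{pf}

From now on, let $i_n=1$ for even $n$ and $i_n=2$ for odd $n$.

\begin{claim}\label{C2}
If a diagram exists, then $(\cG,\sinit)\models_{iR}\goal$.
\end{claim}

\begin{pf}
For $i=1,2$, define $\sigma_i(s_0\cdots s_t)=u_{m+1}(t-m)$, where $m$
is the last position with $p_i\in\pi(s_m)$, and $m=-1$ if there is
none. This depends only on what agent $i$ observes, so it is a
strategy.

Once agent 3 has played $\rt$, it can never play $\dn$ again. Every
finite prefix of an outcome from $\sinit$ therefore arises from $n$
moves $\dn$ followed by $k$ moves $\rt$, for some $n,k\geq0$. We show
by induction on $n+k$ that the prefix ends in the state
\begin{equation}\label{E3}
\bigl(i_n,\,u_n(k-1),\,u_n(k)\bigr),
\end{equation}
and hence not in $\serr$. This is true for $n+k=0$. Suppose it is true
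for a prefix and all shorter ones. Then $m=n$ for agent $i_n$ and
$m=n-1$ for its partner, so at time $n+k$ they play $u_{n+1}(k)$ and
$u_n(k+1)$, respectively. By \eqref{E1}, these actions pass the test
in \eqref{E2}. The move $\rt$ then leads to $(i_n,u_n(k),u_n(k+1))$.
The move $\dn$, which requires $k=0$, leads to
$(i_{n+1},\#,u_{n+1}(0))$. In both cases \eqref{E3} is preserved.
\qed
\end{pf}

\begin{claim}\label{C3}
If $(\cG,\sinit)\models_{iR}\goal$, then a diagram exists.
\end{claim}

\begin{pf}
Fix a strategy for $\{1,2\}$ whose outcomes from $\sinit$ avoid
$\serr$. Let $\lambda_n$ be the outcome in which agent 3 plays $\dn$
$n$ times and then $\rt$ forever. By \eqref{E2}, the state
$\lambda_n[t]$ has the form $(i_t,\#,y)$ for $t\leq n$, and
$(i_n,x,y)$ with $x\neq\#$ for $t>n$. So the labels along $\lambda_n$
and $\lambda_{n+1}$ differ only in the proposition $p_{i_{n+1}}$ at
time $n+1$, which agent $i_n$ does not observe. Consequently
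\emph{agent $i_n$ plays the same sequence of actions in $\lambda_n$
and in $\lambda_{n+1}$}.

For $n,k\geq0$, let $u_{n+1}(k)$ be the action of agent $i_n$ at time
$n+k$ in these two outcomes. Let $u_0(0)=(q_0,B)$, and let $u_0(k+1)$
be the action of agent 2 at time $k$ in $\lambda_0$. With these
definitions, at time $n+k$ in $\lambda_n$, agent $i_n$ plays
$u_{n+1}(k)$ and its partner plays $u_n(k+1)$. (For $n\geq1$ the
partner is $i_{n-1}$, and $n+k=(n-1)+(k+1)$.)

We have $\lambda_n[n]=(i_n,\#,u_n(0))$. For $n=0$ this is the
definition of $\sinit$; for $n\geq1$, the last move $\dn$ stores the
action of agent $i_{n-1}$ at time $n-1$, which is $u_n(0)$. Each
subsequent move $\rt$ shifts the partner's action into the window, so
$\lambda_n[n+k]$ is the state \eqref{E3} for every $k\geq0$. Its
successor is not $\serr$, so the test in \eqref{E2} is passed at time
$n+k$. That test is precisely equation \eqref{E1} for $n$ and $k$.
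\qed
\end{pf}

The structure $\cG$ is finite and computable from $M$, and halting on
the empty word is undecidable. The three claims therefore give:

\begin{thm}
Model checking $ATL_{iR}$ is undecidable. This holds even for the
fixed formula $\goal$ and for structures with three agents in which
agents $1$ and $2$ each observe a single proposition and agent $3$ has
perfect information.
\end{thm}

\begin{remark}
\upshape
In the \emph{de re} semantics, the team's strategy must succeed from
every state that one of its members cannot distinguish from the
current state. To cover this case, add a state $s_*$ that is labeled
$\ok$ only and is alone in its class for every agent. Give it the same
available actions as $\serr$, and let all its transitions lead to
$\sinit$. The two semantics of $\goal$ coincide at $s_*$. Adding or
removing the initial $s_*$ in sequences of states turns winning
strategies from $\sinit$ into winning strategies from $s_*$ and
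conversely. So the \emph{de re} problem is undecidable too.
\end{remark}

\section{Conclusions}

One local test, applied along a chain of pairwise indistinguishable
plays, is enough to make model checking $ATL_{iR}$ undecidable. The
relations $\sim_1$ and $\sim_2$ restrict the team in just one step of
the proof, the italicized observation in Claim~\ref{C3}. No
complicated strategies are involved: by Claim~\ref{C1}, the letter
$u_n(k)$ is found by running $M$ for $n$ steps, so whenever the team
can win in $\cG$, it wins with the primitive recursive strategies of
Claim~\ref{C2}.

\end{document}
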